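# Revenue versus Running Time in Shared-Route Planning: A Nearly Tight Tradeoff under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ridesharing platform must plan shared routes for $n$ requests with deadlines so as to maximize its revenue, where each vehicle takes at most $C$ requests. Existing methods with a constant approximation ratio examine up to $n^C$ request groups, while the fast heuristics come with no guarantee. In this paper, we determine how much time can be saved by giving up revenue. For integer times bounded by a polynomial in $n$, and any constant $0\le\gamma<1/2$, we obtain ratio $O(C^\gamma)$ in time $2^{O(C)}n^{O(C^{1-2\gamma})}$ per vehicle. Our main result is that this exponent is essentially optimal for every such $\gamma$. Under the randomized Exponential Time Hypothesis, for every constant $0<\varepsilon<1-2\gamma$, ratio $O(C^\gamma)$ cannot be achieved in time $2^{\mathrm{poly}(C)}n^{O(C^{1-2\gamma-\varepsilon})}$. This holds even for one vehicle, unit payments and a Manhattan grid of polynomial size. The proof is a gap amplification in which pickups read a walk forwards and deliveries read it backwards.

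## 1. INTRODUCTION

Ridesharing platforms earn money by placing compatible requests in the same vehicle. Zeng, Tong, Song and Chen [18] formalized this task as the *shared-route planning query* (SRPQ) problem. They proved that giving each vehicle, in turn, its most profitable group of unassigned requests earns half of the optimum. The expensive step is finding that group. Their index accelerates this search in practice, but it can still contain about $n^C$ groups, and their experiments show that the extra revenue is paid for with running time.

We ask for the best possible exchange rate between these two quantities. An algorithm has *ratio* $\alpha\ge1$ if it always earns at least a $1/\alpha$ fraction of the optimum. Current knowledge has two limitations.

**Limitation 1.** *The algorithms offer little middle ground.* Insertion-based methods [17] are fast heuristics, and grouping-based methods [3, 18] enumerate groups. One can stop the enumeration at groups of size $C/\alpha$. This loses a factor $O(\alpha)$ in revenue and saves only a factor $\alpha$ in the exponent.

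**Limitation 2.** *The lower bounds are tight only at the extremes.* Results on binary constraint satisfaction can be adapted to constant ratios [4] and to ratios close to $\sqrt C$ [9]. To our knowledge, no tight running-time bound is known for any intermediate ratio $C^\gamma$.

Our **contributions** are as follows (see Table 1).

- We show that losing a factor $O(\alpha)$ saves a factor $\alpha^2$ in the exponent (Theorem 1). The algorithm allows release times and asymmetric travel times. It needs integer times and is polynomial in the largest deadline.
- We prove that, under the randomized Exponential Time Hypothesis (ETH), this exponent cannot be improved by a factor $C^{\varepsilon}$ anywhere on the curve (Theorem 2). This is our main result. In particular, every constant-ratio algorithm needs an exponent $C^{1-o(1)}$, so enumeration is close to optimal in the worst case.

**Table 1: Ratio and exponent of $n$, for polynomially bounded integer times**

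| Method | Ratio | Exponent of $n$ |
|---|---|---|
| Greedy with enumeration [18] | $2$ | $O(C)$ |
| Truncated enumeration | $O(C^\gamma)$ | $O(C^{1-\gamma})$ |
| Theorem 1 | $O(C^\gamma)$ | $O(C^{1-2\gamma})$ |
| Theorem 2 (randomized ETH) | $O(C^\gamma)$ | at least $C^{1-2\gamma-\varepsilon}$ |

Sec. 2 states the problem and the results. Sec. 3 gives the algorithm and Sec. 4 the lower bound. We discuss related work in Sec. 5 and conclude in Sec. 6.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

Travel times $\mathsf{dist}(\cdot,\cdot)$ between locations are nonnegative integers that satisfy the triangle inequality. They need not be symmetric.

**Definition 1 (Vehicles and Requests).** There are $m$ vehicles and $n$ requests. Vehicle $w$ is at location $o_w$ at time $0$ and has capacity $c_w\le C$. Request $r$ has an origin $o_r$, a destination $d_r$, a payment $p_r\ge0$, and integer release time and deadline $0\le t_r\le e_r\le T$. Its pickup and its delivery are its two *stops*.

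**Definition 2 (Route).** A *timed sequence* lists distinct stops and gives each an integer time in the interval $[t_r,e_r]$ of its request. Each time exceeds the previous one by at least the travel time between the two stops. A *route* of $w$ is a timed sequence that consists of both stops of at most $c_w$ requests, has each pickup before its delivery, and whose first stop can be reached in time from $o_w$.

Deleting requests from a route leaves a route, by the triangle inequality. We call it a *subroute*.

### 2.2 Problem Definition and Main Results

**Definition 3 (SRPQ Problem).** Choose routes for the vehicles, on disjoint sets of requests, that maximize the total payment of the served requests.

The definition in [18] also asks each vehicle to use the fastest route for its group. This does not affect the revenue. It can be enforced afterwards by dynamic programming over subsets of the group, within the time bound of Theorem 1.

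**Theorem 1.** *For every integer $1\le b\le C$, the SRPQ problem has a deterministic algorithm with ratio $21\sqrt{C/b}$ and running time $m\cdot2^{O(\sqrt{Cb})}\,n^{O(b)}\,T^{O(1)}$.*

For the lower bound we use the randomized forms of two standard hypotheses (see [9]). In *Gap-3SAT*$(D,\zeta)$, the input is a 3-CNF formula with $M$ clauses in which each variable occurs in at most $D$ clauses. One must distinguish satisfiable formulas from those in which every assignment satisfies fewer than $(1-\zeta)M$ clauses.

- **ETH:** no bounded-error randomized algorithm decides 3SAT with $M$ clauses in time $2^{o(M)}$.
- **Gap-ETH:** for some constants $D,\zeta,\eta>0$, no such algorithm solves Gap-3SAT$(D,\zeta)$ in time $O(2^{\eta M})$.

**Theorem 2.** *Fix constants $0\le\gamma<1/2$ and $0<\varepsilon<1-2\gamma$. Under ETH, no algorithm for the SRPQ problem, even a randomized one, has ratio $O(C^\gamma)$ and running time*
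$$f(C)\cdot n^{O(C^{1-2\gamma-\varepsilon})}$$
*with $f(C)=2^{\mathrm{poly}(C)}$. Under Gap-ETH, the same holds for every function $f$. Both claims hold for one vehicle, unit payments, zero release times, $T\le4n$, and Manhattan distances on $\{0,\dots,2n\}^2$.*

Setting $b=\lceil C^{1-2\gamma}\rceil$ in Theorem 1 gives the matching upper bound.

We will use two known results.

- **Quasi-linear PCP theorem** [5, 8], as stated in [9, Theorem 6]. For some constants $D,\zeta,c$, 3SAT with $M_0$ clauses reduces in polynomial time to Gap-3SAT$(D,\zeta)$ with $O(M_0\log^cM_0)$ clauses.
- **McDiarmid's inequality** [15]. If $X$ is a function of independent inputs, and changing input $i$ changes $X$ by at most $c_i$, then $\Pr[X\ge\mathbb EX+a]\le\exp(-2a^2/\sum_ic_i^2)$.

## 3. OUR APPROXIMATION ALGORITHM

### 3.1 Simple Routes

**Basic Idea.** We search only those routes that are built from batches of at most $b$ requests by first-in-first-out (FIFO), last-in-first-out (LIFO) and serial composition.

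**Definition 4 (Simple Route).** A *pair* $(F,B)$ consists of two nonempty timed sequences such that the concatenation $FB$ contains each stop of its requests exactly once, with pickups before their deliveries. A pair is *$b$-simple* if it has at most $b$ requests, or if it has one of the forms
$$(FF',BB')\ \ \text{(FIFO)},\qquad(FF',B'B)\ \ \text{(LIFO)},\qquad(FB,F'B')\ \ \text{(serial)},$$
where $(F,B)$ and $(F',B')$ are $b$-simple pairs on disjoint sets of requests. A route is $b$-simple if it equals $FB$ for a $b$-simple pair.

**Example 1.** Write $o_i,d_i$ for the stops of request $i$. The route $o_1o_2o_3o_4d_3d_1d_4d_2$ is not 1-simple. Its subroute $o_1o_2o_3d_3d_1d_2$ is 1-simple: combine requests 1 and 2 by FIFO, and then add request 3 by LIFO.

The first half of the next proof follows the argument of Suk and Zeng [16] for block-monotone subsequences.

**Lemma 1.** *A route with $j\ge b$ requests has a $b$-simple subroute with at least $\sqrt{jb}/10$ and at most $\sqrt{jb}$ requests.*

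*Proof.* Represent each request by the point (position of its pickup, position of its delivery). Call two points *linked* if the open rectangle that they span contains at least $b$ points.

Any set of more than $6b$ points contains a linked pair. Indeed, take its leftmost, rightmost, lowest and highest points. Every other point of the set has two of these in opposite quadrants, so it lies in one of at most six rectangles. There are at least $6b-3$ such points, so one rectangle contains $b$ of them.

Consider chains that run from left to right and whose consecutive points are linked. Label each point with two numbers: the most links in an increasing chain that ends there, and the most links in a decreasing one. Linked points have different labels. Hence $j\le6b(h+1)^2$, where $h$ is the most links in any monotone chain.

Take such a chain and choose $b$ points from each of its rectangles. This gives batches $Q_1,\dots,Q_h$, where the pickups of $Q_i$ precede those of $Q_{i+1}$. There are two cases.

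(1) The chain is decreasing. Then all stops of later batches lie between the pickups and the deliveries of $Q_i$. LIFO composition gives a $b$-simple route on all $h$ batches.

(2) The chain is increasing. Then the deliveries of $Q_i$ precede those of $Q_{i+1}$. Cut the batches into consecutive *runs*. A run starts with a *leader* and takes the following batches as long as their last pickup precedes the leader's first delivery. In a run of two or more batches, all pickups precede all deliveries. So every run is a single batch or a FIFO composition. Moreover, the following stops occur in this order:

- the last delivery of run $a$;
- the first delivery of the leader of run $a+1$;
- the last pickup of the leader of run $a+2$;
- the first pickup of run $a+3$.

Thus the runs in one residue class modulo 3 can be composed serially, and some class has at least $h/3$ batches.

Any $b$ requests also form a batch. So we always obtain at least
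$$\max\{1,h/3\}\ge(h+1)/4\ge\sqrt{j/b}\,/10$$
batches. Keep exactly $\lceil\sqrt{j/b}/10\rceil\le\sqrt{j/b}$ of them. □

**Lemma 2.** *Every nonempty route has a $b$-simple subroute with at most $\sqrt{Cb}$ requests and at least a $\frac1{20}\sqrt{b/C}$ fraction of its revenue.*

*Proof.* Let $V$ be the best revenue of a $b$-simple subroute with at most $\sqrt{Cb}$ requests. Let $p_1\ge p_2\ge\cdots$ be the payments on the route. The first $b$ of them (or all, if there are fewer) sum to at most $V$. For $j>b$, Lemma 1 applied to the first $j$ requests gives $p_j\le10V/\sqrt{jb}$. The total is therefore at most
$$V+\sum_{j=b+1}^{C}\frac{10V}{\sqrt{jb}}\le V+20V\bigl(\sqrt{C/b}-1\bigr)\le20V\sqrt{C/b}.\qquad\square$$

### 3.2 Searching the Simple Routes

**Algorithm Details.** We process the vehicles in any order, as in [18]. For vehicle $w$, let $\kappa=\min\{c_w,\lfloor\sqrt{Cb}\rfloor\}$. We give $w$ its most profitable $b$-simple route on at most $\kappa$ unassigned requests, if it has one.

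To find this route we use color-coding [2]. It constructs $2^{O(\kappa)}\log n$ colorings of the requests with $\kappa$ colors, such that every set of at most $\kappa$ requests gets distinct colors in one of them.

Fix a coloring, and consider only pairs whose requests have distinct colors. The *signature* of $(F,B)$ records its set of colors, and the first and last stops of $F$ and of $B$ with their times. We store the most profitable $b$-simple pair of each signature.

1. Enumerate the stop orders of at most $b$ requests, their cuts into $F$ and $B$, and the four boundary times. Test each choice by scheduling the inner stops as early as possible.
2. In increasing order of the number of colors, combine stored pairs with disjoint color sets by the three rules of Definition 4.
3. Return the best stored pair for which $FB$ is a route of $w$.

The signatures determine whether a combination is valid, the signature of the result, and the test in step 3. Revenues add under combination. The search is therefore exact.

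**Complexity Analysis.** There are at most $2^\kappa(2n(T+1))^4$ signatures, and step 1 takes $n^{O(b)}T^{O(1)}$ time. This gives the running time in Theorem 1.

**Approximation Analysis.** We use the charging argument of [18]. Let $\alpha=20\sqrt{C/b}$. Let $R_w^*$ be the group of $w$ in an optimal solution, and let $S$ be the set of all requests that we serve. The requests in $R_w^*\setminus S$ are unassigned when $w$ is processed. By Lemma 2, vehicle $w$ earns at least a $1/\alpha$ fraction of their payments. Summing over the vehicles gives $\alpha\cdot ALG\ge OPT-ALG$. The ratio is at most $\alpha+1\le21\sqrt{C/b}$, which proves Theorem 1. □

## 4. A MATCHING LOWER BOUND

### 4.1 Overview

**Challenge.** We must compress a formula with $M$ clauses to about $2^{M/K}$ requests, create a gap of about $\alpha$, and use capacity only $C\approx\alpha^2K$. Comparing all pairs among $\alpha K$ pieces of the formula, in the manner of [9], would cost capacity $\alpha^2K^2$.

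**Main Idea.** We distribute the formula over the lines of a space with $K$ points. A request is a walk along $\ell$ lines together with a partial assignment. Each step has $d$ choices, so there are $C=Kd^\ell$ walks.

The pickups force the assignment on each line to depend only on the earlier part of the walk. The deliveries force it to depend only on the later part. Suppose that a route serves noticeably more than $Kd^{\ell/2}$ requests. We argue in three steps.

1. On several nearby lines, equal assignments are used at many different points (Lemma 5).
2. Splicing walks at these lines compares a large fraction of all pairs of points, although one walk has few choices (Lemma 6).
3. These comparisons yield an almost satisfying assignment, even when a point has many competing assignments (Lemma 7).

The gap is thus about $\alpha=d^{\ell/2}$, and $C\approx\alpha^2K$ as required.

### 4.2 Construction

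Fix integers $s\ge5$ and $k\ge1$. Let $d$ be a large integer, and define the parameters of Table 2. All asymptotics in Secs. 4.2–4.4 are for $d\to\infty$ with $s,k,D,\zeta$ fixed. In particular, $\log C=O(\log d)$.

**Table 2: Parameters of the reduction**

| Notation | Description |
|---|---|
| $g=s^2$, $\ell=kg$ | length of a window and of a walk |
| $q$ | a prime with $d^{6g}\le q\le2d^{6g}$ |
| $K=q^s$ | number of *points*, the elements of $\mathbb F_q^s$ |
| $C=Kd^\ell$ | capacity of the vehicle |
| $\beta=d^{2g}$, $\delta=1/(4\beta)$ | density parameters |
| $\rho_1=\lceil8/(\zeta\delta)\rceil$ | sample size for a clause |
| $\rho_2=\lceil8D\rho_1\log_2(2C)/\zeta\rceil$ | bound on the sample size for a variable |

Let $\Phi$ be an instance of Gap-3SAT$(D,\zeta)$ with $M\ge C^3$ clauses. It has at most $3M$ variables.

**Walks.** Let $z_i=(1,i,\dots,i^{s-1})\in\mathbb F_q^s$ for $1\le i\le g$, and let $z_{i+g}=z_i$. Divide the *levels* $1,\dots,\ell$ into $k$ *windows* of $g$ consecutive levels. Any $s$ directions in one window form a basis, since they form a Vandermonde matrix.

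Choose a uniformly random set $A\subseteq\mathbb F_q$ of size $d$. A *walk* is a sequence of points $(v_0,\dots,v_\ell)$ with $v_j-v_{j-1}\in Az_j$. Its level-$j$ *line* is
$$v_{j-1}+\mathbb F_qz_j=v_j+\mathbb F_qz_j,$$
with *entry* $v_{j-1}$ and *exit* $v_j$. There are exactly $C$ walks.

The steps along one line are described by the $q\times q$ circulant 0/1 matrix $\mathbf A$ that has a one at $(a,a')$ when $a'-a\in A$.

**Bridges.** A *bridge* is a sequence of points $(u_0,\dots,u_g)$ with $u_i-u_{i-1}=a_iz_i$, where $a_i\in\mathbb F_q$ and all but at most $s$ of the $a_i$ lie in $A$. Its $i$-th line is $u_{i-1}+\mathbb F_qz_i$.

Given the two ends and the coefficients outside a set of $s$ indices, the remaining $s$ coefficients exist and are unique. So any two points are joined by at least one and at most $(2d)^g$ bridges.

**Placing the formula.** Make the following choices independently.

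- For each clause $c$, let $U_c$ consist of $\rho_1$ independent uniform points.
- For each variable $x$, choose $i$ uniformly from $\{0,\dots,\rho_2-1\}$, and let $U_x$ consist of $i$ independent uniform points.

Set $V_x=U_x\cup\bigcup_{c\ni x}U_c$. A line at the $i$-th level of a window *carries* $x$ if it is the $i$-th line of a bridge with both ends in $V_x$.

**Requests.** A request consists of a walk and an assignment to all variables carried by its $\ell$ lines. The assignment must satisfy every clause whose variables are all assigned. Its restriction $y_j$ to the variables carried by the level-$j$ line is the level-$j$ *label*. We include all such requests, each with payment 1 and release time 0.

**Locations.** Name the origin and the destination of a request by the words
$$(0,v_0,y_1,v_1,\dots,y_\ell,v_\ell)\qquad\text{and}\qquad(1,v_\ell,y_\ell,\dots,v_1,y_1,v_0).$$
Fix linear orders on the points and on the labels. The first grid coordinate of a word is its lexicographic rank among all $2n$ words. The second coordinate is its lexicographic rank when the order on labels is reversed.

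The vehicle starts at $(0,0)$ and has capacity $C$. The deadline of a request is the Manhattan distance from $(0,0)$ to its destination, so $T\le4n$.

### 4.3 Size and Feasible Groups

**Lemma 3.** *With probability $1-o(1)$,*
$$\bigl\|\mathbf A-\tfrac dq\mathbf1\mathbf1^{\top}\bigr\|\le4\sqrt{d\ln q}\qquad\text{and}\qquad n\le C\cdot2^{4\ell Mq^{2-s}},\tag{1}$$
*where $\|\cdot\|$ is the spectral norm, and the instance can be built in time polynomial in $M$ and this bound on $n$.*

*Proof.* The norm in (1) is the largest modulus of a nontrivial additive character sum over $A$. Hoeffding's inequality holds for sampling without replacement. So the real or the imaginary part of one such sum exceeds $\sqrt{8d\ln q}$ in absolute value with probability at most $4q^{-4}$. A union bound gives the first claim.

At each level, a variable $x$ is carried by at most
$$|V_x|^2(2d)^g=O(d^{5g}\log^2d)\le q$$
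lines. The level has $q^{s-1}$ lines, and the distribution of $V_x$ is invariant under translations. Hence a fixed line carries at most $3Mq^{2-s}$ variables in expectation.

Changing one $U_c$ changes this count by at most 3, and changing one $U_x$ changes it by at most 1. By McDiarmid's inequality, the count exceeds $4Mq^{2-s}$ with probability at most $\exp(-Mq^{4-2s}/6)\le e^{-C/6}$. There are at most $gK$ lines to consider. When none of them exceeds the bound, we can enumerate all assignments for each of the $C$ walks. □

Call a set of requests *feasible* if one route serves it. The level-$j$ *state* of a request consists of $j$, its level-$j$ line and its label $y_j$.

**Lemma 4.** *(a) If $\Phi$ is satisfiable, some feasible set has $C$ requests.*

*(b) Within a feasible set, distinct requests have distinct walks. The level-$j$ state is determined by $(v_0,\dots,v_{j-1})$, and it is also determined by $(v_j,\dots,v_\ell)$.*

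*Proof.* A route ends with a delivery, whose deadline equals its distance from the start. So the route is monotone in both coordinates, and its stops form a chain in the coordinatewise order. Conversely, suppose that the stops of at most $C$ requests form a chain. Following the chain meets all deadlines and visits all origins before all destinations.

Two distinct words are comparable in the coordinatewise order exactly when their first difference is not at a label. Applying this to the origin words and to the destination words gives (b).

For (a), take on every walk the restriction of one satisfying assignment. Each label is then determined by its line, and hence by the preceding point in either word. So no two words first differ at a label. □

### 4.4 Soundness Analysis

Fix a feasible set $S$ and let $\tau=d^2/q$.

**Definition 5 (Spread).** Let $S'\subseteq S$ be nonempty, and let $J$ be a set of $s$ levels in one window. A point is a *popular entry* of a state if it is the entry, at that level, of more than a $\tau$ fraction of the requests of $S'$ that have this state. *Popular exits* are defined in the same way. A request of $S'$ is *heavy* if, at some level in $J$, its entry is a popular entry or its exit is a popular exit of its state. We call $(S',J)$ *spread* if at most a $1/(2s+2)$ fraction of $S'$ is heavy.

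**Lemma 5.** *Assume (1). If no $(S',J)$ is spread, then $|S|\le Kd^{\ell(1/2+2/s)}$.*

*Proof.* **Marking.** For each $J$, start from $S$ and repeat the following until no request remains. With respect to the remaining set, *mark* the popular entries and exits of every state at a level in $J$, and then delete the heavy requests. Marks are kept separately for each state.

Each round deletes more than a $1/(2s+2)$ fraction of the remaining requests. Since $|S|\le C$, there are $O(\log d)$ rounds. A round marks at most $2/\tau$ points of a state, and at most $2^g$ sets $J$ contain a given level. So each state receives $O(\log d)\cdot q/d^2\le q/d$ marks in total.

Call a step on the line of a state *marked* if its entry or its exit is marked for that state. For every $J$, each request of $S$ was deleted at some time, so it takes a marked step at a level in $J$. It therefore takes fewer than $s$ unmarked steps in each window, and at most $sk=\ell/s$ in total.

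**Weights.** Fix a state $Z$, and let $\mathbf B$ be the 0/1 matrix of its marked steps. By (1), any set of at most $q/d$ rows, or columns, of $\mathbf A$ forms a matrix of norm at most $4\sqrt{d\ln q}+\sqrt d$. The matrix $\mathbf B$ is entrywise at most the sum of two such matrices, padded with zeros. Hence
$$\|\mathbf B\|\le\Lambda:=10\sqrt{d\ln q}.$$

View $\mathbf B$ as a bipartite graph between entries and exits. On each component that has an edge, the Perron–Frobenius theorem gives positive vectors $\xi,\xi'$ and a number $0<\lambda\le\Lambda$ with $\mathbf B\xi'=\lambda\xi$ and $\mathbf B^\top\xi=\lambda\xi'$. For a marked step $(v,v')$ in this component, define
$$\varphi_Z^+(v,v')=\frac1{2d}+\frac{\xi'(v')}{2\lambda\,\xi(v)},\qquad\varphi_Z^-(v,v')=\frac1{2d}+\frac{\xi(v)}{2\lambda\,\xi'(v')}.$$
For an unmarked step, set both weights to $1/(2d)$.

The weights $\varphi_Z^+$ sum to at most 1 over the $d$ steps with a given entry. The weights $\varphi_Z^-$ sum to at most 1 over the $d$ steps with a given exit. The geometric mean of the two weights is at least $1/(2\Lambda)$ on a marked step and at least $1/(2d)$ on every step.

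**Counting.** For $r\in S$, let $W^\pm(r)$ be the product of the weights $\varphi^\pm$ along its walk, using the state of $r$ at each level. By Lemma 4(b), a prefix of the walk determines the next state. Summing over the tree of prefixes shows that the requests with a given $v_0$ have total weight $W^+$ at most 1. Thus $\sum_{r\in S}W^+(r)\le K$. The same argument with suffixes gives $\sum_{r\in S}W^-(r)\le K$. By the Cauchy–Schwarz inequality,
$$K\ge\sum_{r\in S}\sqrt{W^+(r)W^-(r)}\ge|S|\,(2\Lambda)^{-\ell}\,d^{-\ell/s}.$$
Finally, $2\Lambda\le d^{1/2+1/s}$ for large $d$. □

We next show that a spread set yields many consistent pairs of assignments.

**Definition 6 (Consistency Graph).** A *local assignment at* a point $u$ assigns the variables $x$ with $u\in V_x$ and satisfies the clauses $c$ with $u\in U_c$. A *consistency graph* is a nonempty graph in which every vertex sits at a point and has a local assignment there, such that:

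1. adjacent vertices agree on all variables that both assign;
2. no vertex has two neighbors that sit at the same point.

Many vertices may sit at one point, and they may have different assignments.

**Lemma 6.** *If some $(S',J)$ is spread, there is a consistency graph with at most $2C$ vertices and minimum degree at least $\delta K$.*

*Proof.* Number the levels of the window that contains $J$ as $1,\dots,g$, and write $J=\{j_1<\dots<j_s\}$. The *start* and the *end* of a request are its first and last points in this window.

**Vertices.** Create a left and a right vertex for every $r\in S'$. They sit at the start and at the end of $r$, respectively. If $u\in V_x$, a bridge from $u$ to itself shows that the level-1 and level-$g$ lines through $u$ carry $x$. So the assignment of $r$ restricts to a local assignment at each of its two vertices.

**Splicing.** Choose $r_0$ uniformly from $S'$. For $i=1,\dots,s$, choose $r_i$ uniformly among the requests of $S'$ that have the same level-$j_i$ state as $r_{i-1}$. Each $r_i$ is uniform on $S'$. The reversed sequence is generated by the same rule with the levels in reverse order. Let $E$ be the event that none of $r_0,\dots,r_s$ is heavy. Then $\Pr[E]\ge1/2$.

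Follow $r_0$ from its start, and switch from $r_{i-1}$ to $r_i$ on their common line at level $j_i$. That is, enter this line at the entry of $r_{i-1}$ and leave it at the exit of $r_i$. The result is a bridge from the start of $r_0$ to the end of $r_s$, whose coefficients outside $J$ lie in $A$.

Each line of this bridge has a well-defined label, and any two consecutive labels come from a common request. If both ends of the bridge lie in $V_x$, then all its lines carry $x$, so all its labels give $x$ the same value. Hence the left vertex of $r_0$ agrees with the right vertex of $r_s$.

**The ends are spread out.** Fix $r_0$ and a point $u'$. There are $d^{g-s}$ bridges from the start of $r_0$ to $u'$ whose coefficients outside $J$ lie in $A$. Each of them prescribes, for every $i$, the exit of $r_i$ at level $j_i$. Given $r_0,\dots,r_{i-1}$, the probability that $r_i$ has the prescribed exit and is not heavy is at most $\tau$. Therefore
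$$\Pr[E\text{ and }r_s\text{ ends at }u'\mid r_0]\le d^{g-s}\tau^s\le\beta/K.\tag{2}$$
The reversed process, with entries in place of exits, gives for every point $u$
$$\Pr[E\text{ and }r_0\text{ starts at }u\mid r_s]\le\beta/K.\tag{3}$$

**Edges.** Between the left vertex of $r$ and the right vertex of $r'$, put the weight
$$\frac{K|S'|}{\beta}\,\Pr[E,\ r_0=r,\ r_s=r'].$$
Vertices joined by a positive weight agree. For each ordered pair of points $(u,u')$, inequalities (2) and (3) say that these weights form a fractional matching between the left vertices at $u$ and the right vertices at $u'$. The bipartite matching polytope is integral, so its support contains a matching whose size is at least its total weight.

The union of these matchings is a consistency graph. It has $2|S'|\le2C$ vertices and at least $K|S'|/(2\beta)=\delta K\cdot2|S'|$ edges. Repeatedly deleting vertices of degree less than $\delta K$ cannot remove all edges, and it leaves the required graph. □

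**Lemma 7.** *With probability $1-o(1)$, the sets $U_c$ and $U_x$ have the following property. If there is a consistency graph with at most $2C$ vertices and minimum degree at least $\delta K$, then some assignment satisfies at least $(1-\zeta)M$ clauses of $\Phi$.*

*Proof.* First fix a graph $G$ with $N\le2C$ vertices, and the points at which they sit. Assume the degree bound and condition 2 of Definition 6. We do not fix any assignments yet.

A vertex *misses* a clause $c$ if none of its neighbors sits in $U_c$. Its neighbors occupy at least $\delta K$ points, so this has probability at most $(1-\delta)^{\rho_1}\le\zeta/8$.

For a variable $x$, let $Y_x$ be the set of vertices that sit in $\bigcup_{c\ni x}U_c$. Let $G_x$ be the subgraph induced by the vertices that sit in $V_x$. A vertex is *$x$-split* if it has two neighbors in $Y_x$ that lie in different components of $G_x$.

**Few vertices are split.** Fix $x$ and the sets $U_c$. Start from $U_x=\emptyset$ and add $\rho_2$ independent uniform points to it, one at a time. After $i$ additions, let $N_i$ be the number of $x$-split vertices. The components of $G_x$ divide $Y_x$ into classes. Define
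$$\Psi_i=\sum_{y\in Y_x}\log_2(\text{size of the class of }y).$$
Classes only merge, so no term decreases. Also $0\le\Psi_i\le|Y_x|\log_2(2C)$.

Suppose that the next point is $u$. Each split vertex at $u$ joins the classes of two of its neighbors, and the smaller of these classes at least doubles. So one of its neighbors gains at least 1 in $\Psi$. By condition 2, distinct vertices at $u$ have disjoint neighborhoods. Thus $\Psi$ grows by at least the number of split vertices at $u$. Since $u$ is uniform,
$$\mathbb E[\Psi_{i+1}-\Psi_i]\ge\mathbb E[N_i]/K.$$

In the construction, $i$ is uniform in $\{0,\dots,\rho_2-1\}$. Averaging over the sets $U_c$ as well, we have $\mathbb E|Y_x|\le D\rho_1N/K$. The expected number of $x$-split vertices is therefore at most
$$\frac K{\rho_2}\cdot\frac{D\rho_1N}K\cdot\log_2(2C)\le\frac{\zeta N}8.$$

**All graphs at once.** Call a clause *bad* for a vertex if the vertex misses it or is $x$-split for one of its variables $x$. The expected fraction of bad (vertex, clause) pairs is at most $\zeta/8+3\zeta/8=\zeta/2$.

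Changing one $U_c$ changes this fraction by at most $3D/M$, and changing one $U_x$ changes it by at most $D/M$. By McDiarmid's inequality, the fraction exceeds $\zeta$ with probability at most $\exp(-\zeta^2M/(24D^2))$. There are $2^{O(C^2)}$ choices for $G$ and the positions of its vertices, while $M\ge C^3$. So with probability $1-o(1)$, every such graph has a vertex for which at most $\zeta M$ clauses are bad.

**Decoding.** Take such a vertex $v$ in a consistency graph. By condition 1, the value of $x$ is constant on each component of $G_x$. If $v$ has neighbors in $Y_x$ and is not $x$-split, give $x$ the common value of these neighbors. Assign the other variables arbitrarily.

Let $c$ be a clause that is not bad for $v$. Some neighbor of $v$ sits in $U_c$. Its local assignment satisfies $c$ and agrees with our assignment on all variables of $c$. So our assignment satisfies $c$. □

### 4.5 Proof of Theorem 2

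By Lemmas 3–7, with probability $1-o(1)$ the instance satisfies (1) and has the following gap.

- If $\Phi$ is satisfiable, the optimal revenue is $C$.
- If every assignment satisfies fewer than $(1-\zeta)M$ clauses, no feasible set has a spread $(S',J)$. The optimal revenue is then at most $C\cdot d^{-\ell(1/2-2/s)}$.

Let $\gamma'=\gamma+\varepsilon/4<1/2$ and $k=\lceil12\gamma's/(1-2\gamma')\rceil$. We have $\log_dC=g(6s+k)+o(1)$. As $s\to\infty$,
$$\frac k{6s+k}\Bigl(\frac12-\frac2s\Bigr)\to\gamma'\qquad\text{and}\qquad\frac{6(s-2)}{6s+k}\to1-2\gamma'.$$
So we can fix $s$ such that, for all large $d$,
$$d^{\ell(1/2-2/s)}\ge C^{\gamma+\varepsilon/8}\qquad\text{and}\qquad q^{s-2}\ge C^{1-2\gamma-3\varepsilon/4}.$$

Suppose that an algorithm as in Theorem 2 exists. By the first inequality, it distinguishes the two cases when $d$ is large. By the second inequality and (1), it solves Gap-3SAT$(D,\zeta)$ with bounded error in time
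$$f(C)\cdot2^{O(C\log C)}\cdot M^{O(1)}\cdot2^{O(MC^{-\varepsilon/4})},\tag{4}$$
where the hidden constants do not depend on $d$. We abort any run that exceeds this bound.

Under Gap-ETH, let $d$ be a sufficiently large constant. Then $f(C)$ is a constant and (4) is $O(2^{\eta M})$, a contradiction.

Under ETH, first apply the quasi-linear PCP theorem, so that $M=O(M_0\log^cM_0)$. Let $d$ be a sufficiently large constant power of $\lceil\log M\rceil$, so that $C^{\varepsilon/4}\ge\log^{c+1}M$. Then $C$ is polylogarithmic in $M$, and $M\ge C^3$ for large $M$. For $f(C)=2^{\mathrm{poly}(C)}$, the time (4) is $2^{o(M_0)}$, again a contradiction. □

## 5. RELATED WORK

Our paper is related to *route planning in ridesharing* and to *hardness of parameterized approximation*.

**Route planning in ridesharing.** The greedy framework of Sec. 3.2 and its analysis come from [18]. With an exact search for one vehicle, the separable assignment algorithm of [10] improves the constant from $1/2$ to essentially $1-1/e$. Under ETH, Theorem 2 applies to both methods.

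A factor $\sqrt C$, up to logarithms, is familiar from minimum-length dial-a-ride in symmetric metrics without deadlines [7, 11]. Zhao and Xiao [19] recently improved the ratio for that problem in terms of the number of locations, and proved superconstant hardness under ETH. These results concern polynomial time and do not describe how the ratio improves as the exponent grows.

**Hardness of parameterized approximation.** The closest lower bounds are for binary constraint satisfaction with $k$ variables.

(1) Dinur and Manurangsi [9] rule out ratio $k^{1-o(1)}$ in fixed-parameter time under Gap-ETH. Manurangsi, Rubinstein and Schramm [13] strengthen this to $o(k)$ under a planted clique hypothesis. A complete constraint graph with $C$ constraints has only $O(\sqrt C)$ variables, so such instances cannot force an exponent above $O(\sqrt C)$.

(2) Bafna, Karthik and Minzer [4] show under ETH that every constant ratio needs exponent $k/\mathrm{polylog}\,k$, even with $O(k)$ constraints. Their loss in the exponent is smaller than ours, but their ratio is a constant.

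These results correspond to the two ends of our curve. We also use several earlier ideas. Placing random sets of clauses at points and decoding by agreement follows [9]. Routing comparisons through a sparse network follows Marx [14]. Amplifying a gap along walks follows Dinur [8], although that operation by itself does not reach small soundness [6]. The doubling argument in Lemma 7 is in the spirit of the analysis of random Cayley graphs [1]. Soundness against several assignments per variable is studied in [12].

The new ingredient is the combination of Lemmas 5 and 6. The two-sided count uses the order of both the pickups and the deliveries. The splicing then recovers a dense agreement test from walks of low degree.

## 6. CONCLUSION

In this paper, we studied how revenue trades against running time in shared-route planning. For polynomially bounded integer times and every constant $0\le\gamma<1/2$, ratio $O(C^\gamma)$ is achievable with exponent $O(C^{1-2\gamma})$. Under randomized ETH, no algorithm with a $2^{\mathrm{poly}(C)}$ prefactor improves this exponent by a factor $C^\varepsilon$, even on a Manhattan grid.

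The results are worst-case, and the hard instances use tight deadlines. We leave open whether the remaining $C^{o(1)}$ factor in the exponent can be removed, and whether the algorithm can be made polynomial in $\log T$.
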